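# Stochastic Bregman PDMM: The Exact Step Size Threshold and a Square-Root Dependence on the Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Bregman parallel direction method of multipliers (BPDMM) of Yu and Açıkmeşe minimizes a sum of convex functions over $m$ nodes, solving local subproblems on only a fraction $\omega$ of them per iteration. We enlarge its step size range by a factor $3/2$ in general and by a factor $2$ for the standard mirror maps, and we show that the factor $2$ is sharp. In this range we prove almost sure convergence to the solution set and an $O(1/T)$ rate for both objective error and disagreement. We then show that the worst-case error is at least of order $1/(\omega T)$, so sampling saves no local solves. A variant with the same subproblem attains $O(1/(\sqrt\omega\,T))$ for Lipschitz costs and every strongly convex mirror map. With one active node it needs $O(\sqrt m/\varepsilon)$ local solves, which is optimal.

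## I. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ nodes. We study the problem

$$
\underset{x\in\mathcal X^m}{\text{minimize}}\ \sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to}\quad x_i=x_j,\ \ \{i,j\}\in\mathcal E, \tag{1}
$$

in which $\mathcal X\subset\mathbb R^n$ is closed and convex and the convex cost $f_i$ is private to node $i$. It models estimation and learning tasks whose data are spread over many agents.

Multiplier methods for (1) alternate local minimizations with updates of dual variables. BPDMM [2], which builds on Bregman ADMM [3], regularizes each local minimization by a Bregman divergence suited to $\mathcal X$. Following the randomized methods [4], [5], Yu and Açıkmeşe [1] let only a random fraction $\omega$ of the nodes solve their subproblems. Their main theorem shows that an expected residual tends to zero if

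$$
\tau<\frac{\rho\beta\omega}{2-\omega}. \tag{2}
$$

Here $\tau$ is the dual step, $\rho$ is the penalty, and $\beta$ is the Euclidean strong convexity modulus of the mirror map. For the averaged iterate they obtain a Lagrangian gap of order $1/(\omega T)$ and a disagreement of order $1/\sqrt T$.

More is known for related algorithms. Randomized primal-dual methods with quadratic regularization have $O(1/T)$ rates [6], [8] and almost surely convergent iterates [7]. Bregman terms are allowed in [9], for kernels with Lipschitz gradient, and in [10], [11]. To our knowledge, all such Bregman bounds for nonsmooth convex costs grow at least linearly in $1/\omega$. They therefore certify accuracy $\varepsilon$ only after order $m/\varepsilon$ local solves, the same as without sampling.

With Euclidean proximal maps and a central coordinator, about $\sqrt m/\varepsilon$ solves are necessary and sufficient [12]; see also [13]. These upper bounds use the smoothness of the Moreau envelope or Moreau's identity, which a general Bregman subproblem does not provide. The variance-reduced Bregman proximal methods of [14] assume relative smoothness.

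This paper sharpens the effect of $\omega$ on both the step size and the complexity.

1. For the unchanged algorithm and assumptions of [1], the right side of (2) can be multiplied by $3/2$. It can be doubled for a class that includes quadratic mirror maps on any $\mathcal X$ and the entropy on the simplex. Any larger step can diverge in mean square.
2. In the enlarged range, the iterates approach the solution set almost surely. The objective error and the disagreement of their average are both $O(1/T)$.
3. No choice of parameters in this range removes the factor $1/\omega$. A variant that averages in only newly computed solutions reduces it to $1/\sqrt\omega$, without any smoothness of the costs or upper curvature bound on the mirror map.

Section II collects background and Section III describes the two algorithms. Section IV states the convergence results, Section V gives examples that show their sharpness, and Section VI concludes. Proofs are in the Appendix.

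## II. Preliminaries and Background

### A. Notation

We identify $x=(x_1,\dots,x_m)$ with the $m\times n$ matrix whose rows are the $x_i$, so that $m\times m$ matrices act on the node index. Unmarked norms and inner products are Euclidean (Frobenius). For $N\succeq0$ we write $\|x\|_N^2=\langle x,Nx\rangle$, and $N^\dagger$ is the pseudoinverse. The point with all rows equal to $a$ is $\mathbf 1a$. We put $J=\mathbf 1\mathbf 1^\top/m$ and $\Pi=I-J$. The indicator function of $\mathcal X$ is $\delta_{\mathcal X}$.

### B. Mirror maps and Bregman divergence

Let $\phi$ be a mirror map, differentiable and strictly convex on an open convex set $\mathcal D$ whose closure contains $\mathcal X$, and finite on $\mathcal X$. Its divergence $B(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$ satisfies

$$
B(u,v)-B(u,y)-B(y,v)=\langle\nabla\phi(y)-\nabla\phi(v),u-y\rangle. \tag{3}
$$

Suppose that $h$ is convex and $\hat x\in\mathcal X\cap\mathcal D$ minimizes $h+\rho B(\cdot,y)$ over $\mathcal X$. First-order optimality and (3) give the standard inequality [15]

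$$
h(\hat x)-h(u)\le\rho\,[B(u,y)-B(u,\hat x)-B(\hat x,y)],\qquad u\in\mathcal X. \tag{4}
$$

### C. Mirror averages

Let $v_j\in\mathcal X\cap\mathcal D$, and let the weights $w_j\ge0$ sum to one. The *mirror average* is the minimizer $y$ of $\sum_jw_jB(\cdot,v_j)$ over $\mathcal X$. It depends on the data only through $\sum_jw_j\nabla\phi(v_j)$. If $y\in\mathcal D$, then optimality and (3) give, as in [2],

$$
\sum_jw_jB(u,v_j)\ge B(u,y)+\sum_jw_jB(y,v_j),\qquad u\in\mathcal X. \tag{5}
$$

The slack in (5) is $\langle\nabla\phi(y)-\sum_jw_j\nabla\phi(v_j),u-y\rangle$. We call the pair $(\phi,\mathcal X)$ *exact* if the slack always vanishes. There are two main cases.

- If $\phi$ is quadratic, then $y=\sum_jw_jv_j$, so the pair is exact for every $\mathcal X$.
- If $\mathcal X$ is the intersection of $\overline{\mathcal D}$ with an affine subspace, then $y$ is relatively interior, so the pair is exact for every $\phi$. This covers the entropy on the simplex.

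We set $\vartheta=1$ for exact pairs and $\vartheta=1/2$ otherwise.

### D. Graphs and distributed optimization

A *mixing matrix* is a symmetric, stochastic, irreducible matrix $M$. The kernel of $I-M$ is spanned by $\mathbf 1$, and $\chi(M)$ denotes the reciprocal of its smallest nonzero eigenvalue. We fix a mixing matrix $P$ supported on $\mathcal G$ and put $Q=I-P$. One multiplication by $P$ costs one communication round.

Problem (1) asks to minimize $F(x)=\sum_i(f_i+\delta_{\mathcal X})(x_i)$ subject to $Qx=0$. Let $f=\frac1m\sum_if_i$. Its minimum over $\mathcal X$ is $f^\star$, its set of minimizers is $\mathcal X^\star$, and $F^\star=mf^\star$.

## III. Stochastic BPDMM and Its Fresh-Average Variant

Both algorithms use the local subproblem

$$
\hat x_i^t=\operatorname*{argmin}_{u\in\mathcal X}\ f_i(u)+\langle\lambda_i^t,u\rangle+\rho B(u,y_i^t). \tag{6}
$$

It is solved only for $i$ in a random set $\mathcal S_{t+1}$. For the analysis, we define $y_i^t$ and $\hat x_i^t$ at every node.

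**Algorithm 1 (stochastic BPDMM [1]).** Choose $\rho,\tau>0$, any $\mu^0$, and $x^0\in(\mathcal X\cap\mathcal D)^m$ with $F(x^0)<\infty$. For $t=0,1,\dots$:

1. Let $y_i^t$ be the mirror average of the points $x_j^t$ with weights $P_{ij}$, and let $\lambda^t=Q\mu^t$.
2. Set $x_i^{t+1}=\hat x_i^t$ for $i\in\mathcal S_{t+1}$, and $x_i^{t+1}=x_i^t$ otherwise.
3. Set $\mu^{t+1}=\mu^t+\tau Qx^{t+1}$.

Sampling slows Algorithm 1 in two ways. The dual step must shrink in proportion to $\omega$. In addition, new solutions carry only a fraction $\omega$ of the weight in the mirror averages.

Our variant removes the second effect. Given a mixing matrix $M$, let

$$
b=\max_{i\in\mathcal V}\ \max_{|\mathcal S|=\omega m}\ \sum_{j\in\mathcal S}M_{ij}\ \in[\omega,1]
$$

be the largest weight that a node can place on an active set. We scale the weights of new solutions by $1/(2b)$.

**Algorithm 2 (fresh-average BPDMM).** Choose $\rho,\tau>0$ and $y^0\in(\mathcal X\cap\mathcal D)^m$, and set $\lambda^0=0$. For $t=0,1,\dots$:

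1. Solve (6) for $i\in\mathcal S_{t+1}$.
2. Put $c_{ij}=M_{ij}1_{\{j\in\mathcal S_{t+1}\}}/(2b)$ and $c_i=\sum_jc_{ij}\le\frac12$. At every node, set
$$
y_i^{t+1}=\operatorname*{argmin}_{u\in\mathcal X}\ (1-c_i)B(u,y_i^t)+\sum_{j\in\mathcal S_{t+1}}c_{ij}B(u,\hat x_j^t).
$$
3. Put $\xi_i^t=y_i^t+\omega^{-1}1_{\{i\in\mathcal S_{t+1}\}}(\hat x_i^t-y_i^t)$, and set $\lambda^{t+1}=\lambda^t+\tau(I-M)\xi^t$.

Its output is the average of all local solutions computed so far,

$$
z^T=\frac1{\omega mT}\sum_{t=0}^{T-1}\sum_{i\in\mathcal S_{t+1}}\hat x_i^t, \tag{7}
$$

which requires one network average at termination.

Each iteration applies $M$ once, to the vectors $\xi_j^t$, the activity indicators, and the gradients $\nabla\phi(\hat x_j^t)$ of the active nodes. If $M$ is a polynomial of degree $k$ in $P$, this takes $k$ communication rounds.

Three ingredients have Euclidean precedents. Centering the next subproblem on new solutions occurs in Point-SAGA [16] and FedDyn [17]. The factor $\omega^{-1}$ in Step 3 is the unbiased extrapolation of [8]. The Chebyshev choice of $M$ below follows [18].

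## IV. Convergence

We work under the hypotheses of [1]. We make explicit that the subproblems are well posed and that all nodes are equally likely to be selected, both of which are used there.

**Assumption 1.**

(a) Each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

(b) There are $a^\star\in\mathcal X$ and $\lambda^\star=Q\mu^\star$ such that $-\lambda_i^\star\in\partial(f_i+\delta_{\mathcal X})(a^\star)$ for every $i$.

(c) For $u\in\mathcal X$ and $v\in\mathcal X\cap\mathcal D$ we have $B(u,v)\ge\frac\beta2\|u-v\|^2$, where $\beta>0$. The mirror averages and the minimizers in (6) exist and lie in $\mathcal X\cap\mathcal D$.

(d) The matrix $P$ is positive semidefinite.

(e) We have $|\mathcal S_{t+1}|=\omega m$ with $0<\omega\le1$, and $\Pr(i\in\mathcal S_{t+1}\mid\mathcal S_1,\dots,\mathcal S_t)=\omega$ for every $i$.

If $\phi$ is $\alpha$-strongly convex in the $\ell_p$ norm, as in [1], the inequality in (c) holds with $\beta=\alpha\min\{1,n^{2/p-1}\}$.

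We write $\mathbb E_t$ for expectation given $\mathcal S_1,\dots,\mathcal S_t$, and put $\kappa=1/\omega-1$. The Lagrangian gap

$$
G(x)=F(x)-F^\star+\langle\lambda^\star,x\rangle
$$

is convex and separable over the nodes. It is nonnegative by (b). Throughout, $a$ is an arbitrary point of $\mathcal X^\star$.

### A. Algorithm 1

Our step size condition is

$$
s_1:=\frac{(2-\omega)\,\tau}{(1+\vartheta)\rho\beta\omega}<1. \tag{8}
$$

Define the residual $R_1(t)=G(x^t)+(1-s_1)D_1(t)$, where

$$
D_1(t)=\rho\sum_iB(\hat x_i^t,y_i^t)+\rho\sum_{i,j}P_{ij}B(y_i^t,x_j^t).
$$

With the shifted multiplier $\nu^t=\mu^t+\tau\kappa Qx^t$, put

$$
U(t)=\frac\rho\omega\sum_iB(a,x_i^t),\qquad W(t)=\frac{\|\nu^t-\mu^\star\|^2}{2\tau},\qquad Y=s_1\vartheta\rho\beta\,Q-\frac\tau\omega Q^2 .
$$

The Lyapunov function is

$$
V_1(t)=\frac1\omega G(x^t)+U(t)+W(t)+\frac1{2\omega}\langle x^t,Yx^t\rangle .
$$

Although $Y$ may be indefinite, $V_1$ is nonnegative by the following lemma.

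**Lemma 1.** Under Assumption 1 and (8),

$$
V_1(t)\ge(1-s_1)U(t)+W(t), \tag{9}
$$

$$
D_1(t)\ge\frac{\rho\beta}2\Big(\|Qx^t\|^2+\vartheta\|\hat x^t-Px^t\|^2\Big). \tag{10}
$$

**Theorem 1 (Global convergence).** Under Assumption 1 and (8), Algorithm 1 satisfies

$$
\mathbb E_tV_1(t+1)\le V_1(t)-R_1(t).
$$

In particular, $\sum_t\mathbb ER_1(t)\le V_1(0)$.

The matrix $Y$ is chosen so that the errors caused by the dual step and by sampling add up to at most $s_1$ times the right side of (10). The second term in (10) is what permits the larger step. The conditional mean of the residual in [1] is at most $\omega R_1(t)/(1-s_1)$. Hence the convergence conclusion of [1] holds on the whole range (8).

**Corollary 1 (Iteration complexity).** In the setting of Theorem 1, let $\bar x^T=\frac1T\sum_{t<T}x^t$ and $C^2=24V_1(0)/((1-s_1)\tau)$. Then

$$
\mathbb EG(\bar x^T)\le\frac{V_1(0)}T,\qquad
\mathbb E\|Q\bar x^T\|^2\le\frac{C^2}{T^2},\qquad
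\mathbb E|F(\bar x^T)-F^\star|\le\frac{V_1(0)+C\|\mu^\star\|}T .
$$

Moreover, $\|Q\bar x^T\|$ and $|F(\bar x^T)-F^\star|$ are $O(1/T)$ almost surely.

The corresponding bound on $\mathbb E\|Q\bar x^T\|^2$ in [1] is $O(1/T)$.

### B. Algorithm 2

Let $N=I-M$ and $s_2=2\tau/(\rho\beta\omega)$. Define $R_2(t)=G(\hat x^t)+(1-s_2)D_2(t)$, where

$$
D_2(t)=\frac{\rho\beta}4\Big(2\|\hat x^t-y^t\|^2+\sum_{i,j}M_{ij}\|\hat x_j^t-y_i^t\|^2\Big),
$$

and let

$$
V_2(t)=\frac{2b\rho}\omega\sum_iB(a,y_i^t)+\frac1{2\tau}\|\lambda^t-\lambda^\star\|_{N^\dagger}^2 .
$$

**Theorem 2 (Global convergence).** Under Assumption 1, for every mixing matrix $M$ and $s_2<1$, Algorithm 2 satisfies

$$
\mathbb E_tV_2(t+1)\le V_2(t)-R_2(t).
$$

The proof applies (5) to Step 2 and uses the linearity of the resulting bound in the random weights. Since Step 2 is a convex combination, no bound on differences of $\nabla\phi$ is needed.

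When $b$ is of order $\omega$, the divergences in $V_2$ have weight of order $\rho$, against $\rho/\omega$ in $V_1$. Balancing the two terms of $V_2(0)$ then gives a square root.

**Corollary 2 (Iteration complexity).** Let Assumption 1 hold. Suppose that each $f_i:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, and that $B(a,y_i^0)\le\beta r^2/2$ for some $a\in\mathcal X^\star$ and all $i$. Run Algorithm 2 with

$$
\rho=\frac{4L}{\beta r}\sqrt{\frac{\chi(M)}b},\qquad \tau=\frac{\rho\beta\omega}4 .
$$

Then, for every $T\ge1$,

$$
\mathbb Ef(z^T)-f^\star\le\frac{26\sqrt{b\,\chi(M)}}{\omega}\,\frac{Lr}T. \tag{11}
$$

On every connected graph, $M$ can be chosen as a polynomial in $P$ of degree at most $\lceil\sqrt{\chi(P)}\log_2(2m)\rceil$ so that

$$
\mathbb Ef(z^T)-f^\star\le\frac{52\,Lr}{\sqrt\omega\,T}. \tag{12}
$$

For $\varepsilon\le Lr$, accuracy $\varepsilon$ thus costs $O(m\sqrt\omega\,Lr/\varepsilon)$ local solves and $O(\sqrt{\chi(P)/\omega}\,\log(2m)\,Lr/\varepsilon)$ communication rounds.

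For $\omega=1/m$, the number of solves is $O(\sqrt m\,Lr/\varepsilon)$. This matches the following lower bound of Woodworth and Srebro [12]. In sufficiently high dimension, and for $\varepsilon$ below a constant multiple of $Lr/\sqrt m$, every randomized method needs $\Omega(\sqrt m\,Lr/\varepsilon)$ value, subgradient and Euclidean proximal queries to minimize an average of $m$ convex $L$-Lipschitz functions on a ball of radius $r$. Hence the exponent of $\omega$ in (12) cannot be improved, even for quadratic $\phi$.

Both theorems also control the iterates themselves.

**Corollary 3 (Almost sure convergence).** Let $u^t=x^t$ in the setting of Theorem 1, and $u^t=y^t$ in that of Theorem 2. Almost surely, $u^t$ is bounded, $\hat x^t-u^t\to0$, and every cluster point of $u^t$ equals $\mathbf 1a$ for some $a\in\mathcal X^\star$.

Suppose in addition that $B(a,v^k)\to0$ whenever $v^k\in\mathcal X\cap\mathcal D$ tends to $a\in\mathcal X^\star$. Then $u^t$ converges almost surely.

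The additional condition holds for quadratic $\phi$. It also holds for the entropy on the simplex, including at boundary solutions.

## V. Examples

The examples below are analyzed exactly. They use $n=1$, $\phi(u)=u^2/2$ and $P=J$, so that $\beta=\vartheta=1$. The sets $\mathcal S_t$ are independent and uniform among the subsets of size $\omega m$.

The first example shows that (8) is the threshold for the class of exact pairs, at every sampling ratio.

**Proposition 1.** Let $\omega\in(0,1]$ be rational and $\tau>2\rho\omega/(2-\omega)$, so that $s_1>1$. Choose $m$ such that $\omega m$ is an integer and $m-1>2(s_1+1)/(s_1-1)$. Run Algorithm 1 with $f_i=0$, $\mathcal X=\mathbb R$, $x^0=0$ and $0\ne\mu^0\perp\mathbf 1$. Then both $\mathbb E\|Qx^t\|^2$ and $\mathbb E\|Q\bar x^t\|^2$ are unbounded.

The second shows that tuning Algorithm 1 within this range cannot give (12).

**Proposition 2.** Let $m$ be even, and fix $L,r,\rho>0$ and $\tau<2\rho\omega/(2-\omega)$. Run Algorithm 1 from $x^0=\mu^0=0$. Let $z^T$ be either the node average of $\bar x^T$ or the average (7). Suppose that

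$$
\mathbb Ef(z^T)-f^\star\le K\,Lr/T
$$

for all $T$ and all problems with $0\in\mathcal X$, $L$-Lipschitz costs, and a minimizer in $[-r,r]$. Then $K\ge1/(32\omega)$.

On the same network, Algorithm 2 with $M=J$ has $b=\omega$ and $\chi(M)=1$. It therefore achieves $K=26/\sqrt\omega$.

## VI. Conclusions

For the class of exact pairs, stochastic BPDMM has the mean-square step size threshold $2\rho\beta\omega/(2-\omega)$. Below it, the objective error and disagreement decay as $1/T$, but the worst-case number of local solves stays linear in $m$. Averaging in only new solutions reduces this to the optimal order $\sqrt m$.

We have not decided whether the constant $3/2$ can be raised for inexact pairs, or what happens at the threshold itself. We claim optimality of the number of local solves only for $\omega=1/m$. The best complexity with larger batches of Bregman subproblems remains open.

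## Appendix

There are finitely many sampling histories up to any given time, so all expectations below are finite. We omit the superscript $t$ when no confusion can arise.

In both algorithms $\sum_i\lambda_i=0$. Apply (4) to (6) with $u=a$, and sum over all nodes. This gives

$$
G(\hat x)+\langle\lambda-\lambda^\star,\hat x\rangle\le\rho\sum_i\big[B(a,y_i)-B(a,\hat x_i)-B(\hat x_i,y_i)\big]. \tag{13}
$$

Let $d=\hat x-x$ for Algorithm 1 and $d=\hat x-y$ for Algorithm 2. Define the sampling error $e_i=(\omega^{-1}1_{\{i\in\mathcal S_{t+1}\}}-1)d_i$. Since $d$ is determined by the past,

$$
\mathbb E_te=0,\qquad\mathbb E_t\|e\|^2=\kappa\|d\|^2. \tag{14}
$$

The next identity is used for both Theorem 1 and Proposition 1.

**Lemma 2.** In Algorithm 1, for any $\tau>0$ and $c\in\mathbb R$, let

$$
Y_c=cQ-\frac\tau\omega Q^2,\qquad E_c(t)=W(t)+\frac1{2\omega}\langle x^t,Y_cx^t\rangle .
$$

Then

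$$
\begin{aligned}
\mathbb E_tE_c(t+1)-E_c(t)={}&\langle\lambda-\lambda^\star,\hat x\rangle+\frac{\tau(2-\omega)}{2\omega}\|Qx\|^2\\
&+c\langle Qx,d\rangle+\frac{c\omega}2\big(\|d\|_Q^2+\mathbb E_t\|e\|_Q^2\big).
\end{aligned} \tag{15}
$$

*Proof.* We have $x^{t+1}=x+\omega(d+e)$. Since $\omega(1+\kappa)=1$, it follows that $\nu^{t+1}=\nu+\tau Q(\hat x+e)$. Hence

$$
\mathbb E_tW(t+1)-W(t)=\langle\nu-\mu^\star,Q\hat x\rangle+\frac\tau2\big(\|Q\hat x\|^2+\mathbb E_t\|Qe\|^2\big).
$$

Substituting $\nu=\mu+\tau\kappa Qx$ and $\hat x=x+d$ turns the right side into

$$
\langle\lambda-\lambda^\star,\hat x\rangle+\frac{\tau(2-\omega)}{2\omega}\|Qx\|^2+\frac\tau\omega\langle Qx,Qd\rangle+\frac\tau2\big(\|Qd\|^2+\mathbb E_t\|Qe\|^2\big).
$$

The expected increment of $\langle x,Y_cx\rangle/(2\omega)$ is

$$
\langle x,Y_cd\rangle+\frac\omega2\big(\langle d,Y_cd\rangle+\mathbb E_t\langle e,Y_ce\rangle\big).
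$$

When these two expressions are added, the terms involving $\langle Qx,Qd\rangle$, $\|Qd\|^2$ and $\|Qe\|^2$ cancel. What remains is (15). ∎

### A. Lemma 1

The eigenvalues $q$ of $Q$ lie in $[0,1]$. The corresponding eigenvalues of $Y$ satisfy

$$
s_1\rho\beta\Big(\vartheta q-\frac{1+\vartheta}{2-\omega}q^2\Big)\ge s_1\rho\beta\big(\vartheta q-(1+\vartheta)q\big)\ge-s_1\rho\beta .
$$

Since $Y\mathbf 1=0$,

$$
\frac{\langle x,Yx\rangle}{2\omega}\ge-\frac{s_1\rho\beta}{2\omega}\|x-\mathbf 1a\|^2\ge-s_1U(t).
$$

Together with $G\ge0$, this proves (9).

For any $v$, expanding the squares gives

$$
\sum_{i,j}P_{ij}\|v_i-x_j\|^2=\|v-Px\|^2+\|x\|^2-\|Px\|^2\ge\|v-Px\|^2+\|Qx\|^2. \tag{16}
$$

The inequality holds because $I-P^2-Q^2=2(P-P^2)\succeq0$.

For an exact pair, equality in (5) with $u=\hat x_i$ gives $D_1=\rho\sum_{i,j}P_{ij}B(\hat x_i,x_j)$. Strong convexity and (16) with $v=\hat x$ then yield (10) with $\vartheta=1$.

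In general, (16) with $v=y$ gives

$$
\frac{2D_1}{\rho\beta}\ge\|\hat x-y\|^2+\|y-Px\|^2+\|Qx\|^2\ge\frac12\|\hat x-Px\|^2+\|Qx\|^2 .
$$

This is (10) with $\vartheta=1/2$. ∎

### B. Theorem 1

Apply (5) to each $y_i$ with $u=a$, and insert the result in (13). Since $P$ is doubly stochastic,

$$
G(\hat x)+\langle\lambda-\lambda^\star,\hat x\rangle+D_1\le\rho\sum_i[B(a,x_i)-B(a,\hat x_i)]=U(t)-\mathbb E_tU(t+1). \tag{17}
$$

Separability of $G$ gives

$$
\omega^{-1}\big(\mathbb E_tG(x^{t+1})-G(x)\big)=G(\hat x)-G(x). \tag{18}
$$

Now use Lemma 2 with $c=s_1\vartheta\rho\beta$, so that $Y_c=Y$. By $Q\preceq I$ and (14), we have $\omega(\|d\|_Q^2+\mathbb E_t\|e\|_Q^2)\le\|d\|^2$. By the definition of $s_1$, the terms of (15) after the first sum to at most

$$
\frac{s_1\rho\beta}2\Big[(1+\vartheta)\|Qx\|^2+2\vartheta\langle Qx,d\rangle+\vartheta\|d\|^2\Big]
=\frac{s_1\rho\beta}2\Big[\|Qx\|^2+\vartheta\|d+Qx\|^2\Big].
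$$

Since $d+Qx=\hat x-Px$, inequality (10) yields

$$
\mathbb E_tE_c(t+1)-E_c(t)\le\langle\lambda-\lambda^\star,\hat x\rangle+s_1D_1. \tag{19}
$$

We have $V_1=G/\omega+U+E_c$, so adding (17), (18) and (19) proves the descent inequality. Summability follows from $V_1\ge0$. ∎

### C. Corollary 1

The first bound follows from $\sum_t\mathbb EG(x^t)\le V_1(0)$ and convexity.

For the second, put

$$
w^t=\mu^t-\tau Qx^t-\mu^\star=\nu^t-\mu^\star-\frac\tau\omega Qx^t .
$$

Then $w^{t+1}-w^t=\tau Qx^t$, so $\tau TQ\bar x^T=w^T-w^0$. We have $\|Qx^t\|^2\le\|x^t-\mathbf 1a\|^2\le2\omega U(t)/(\rho\beta)$, and (8) implies $\tau\le2\rho\beta\omega$. Therefore, by (9),

$$
\|w^t\|^2\le\Big(\sqrt{2\tau W(t)}+\sqrt{4\tau U(t)}\Big)^2\le6\tau\big(W(t)+U(t)\big)\le\frac{6\tau V_1(t)}{1-s_1}.
$$

The second bound follows from $\|w^T-w^0\|^2\le2\|w^T\|^2+2\|w^0\|^2$ and $\mathbb EV_1(T)\le V_1(0)$.

The third follows from $|F(x)-F^\star|\le G(x)+\|\mu^\star\|\,\|Qx\|$.

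Finally, $V_1$ is a nonnegative supermartingale, so it is almost surely bounded. Also $\sum_tG(x^t)<\infty$ almost surely. The same inequalities then give the pathwise rates. ∎

### D. Theorem 2

Apply (5) to Step 2 with $u=a$. Since $1-c_i\ge c_i$,

$$
\begin{aligned}
(1-c_i)B(y_i^{t+1},y_i)+\sum_jc_{ij}B(y_i^{t+1},\hat x_j)
&\ge\frac\beta2\sum_jc_{ij}\big(\|y_i^{t+1}-y_i\|^2+\|y_i^{t+1}-\hat x_j\|^2\big)\\
&\ge\frac\beta4\sum_jc_{ij}\|\hat x_j-y_i\|^2 .
\end{aligned}
$$

Consequently,

$$
B(a,y_i^{t+1})\le B(a,y_i)+\sum_jc_{ij}\Big[B(a,\hat x_j)-B(a,y_i)-\frac\beta4\|\hat x_j-y_i\|^2\Big].
$$

The bracket is determined by the past, and $\mathbb E_tc_{ij}=\omega M_{ij}/(2b)$. Take expectations, sum over $i$, and multiply by $2b\rho/\omega$. Since $M$ is doubly stochastic, (13) gives

$$
\frac{2b\rho}\omega\sum_i\big[\mathbb E_tB(a,y_i^{t+1})-B(a,y_i)\big]\le-G(\hat x)-\langle\lambda-\lambda^\star,\hat x\rangle-D_2. \tag{20}
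$$

Next, $\xi=\hat x+e$, and $\lambda-\lambda^\star$ lies in the range of $N$. Hence the expected increment of the second term of $V_2$ is

$$
\langle\lambda-\lambda^\star,\hat x\rangle+\frac\tau2\big(\|\hat x\|_N^2+\mathbb E_t\|e\|_N^2\big). \tag{21}
$$

Write $H=\sum_{i,j}M_{ij}\|\hat x_j-y_i\|^2$. Then

$$
\|\hat x\|_N^2=\frac12\sum_{i,j}M_{ij}\|\hat x_i-\hat x_j\|^2\le\|d\|^2+H .
$$

Also $N\preceq2I$, so $\mathbb E_t\|e\|_N^2\le2\kappa\|d\|^2$. Since $1+2\kappa\le2/\omega$,

$$
\frac\tau2\big(\|\hat x\|_N^2+\mathbb E_t\|e\|_N^2\big)\le\frac\tau{2\omega}\big(2\|d\|^2+H\big)=s_2D_2. \tag{22}
$$

Combining (20), (21) and (22) proves the theorem. ∎

### E. Corollary 2

Write $\chi=\chi(M)$ and $\Gamma=\sqrt{b\chi}/\omega$. The chosen parameters give $s_2=1/2$ and $\chi/\tau=\Gamma r/L$.

*Initial value.* Optimality of $a$ provides $g_i\in\partial f_i(a)$ whose mean $\bar g$ satisfies $-\bar g\in\partial\delta_{\mathcal X}(a)$. The multiplier $\lambda_i^\star=\bar g-g_i$ sums to zero, so it satisfies Assumption 1(b). Moreover $\|\lambda^\star\|\le L\sqrt m$. With this multiplier,

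$$
V_2(0)\le m\Big(\frac{b\rho\beta r^2}\omega+\frac{\chi L^2}{2\tau}\Big)=\frac92\,m\Gamma Lr .
$$

Put $A=\sqrt{2V_2(0)/\tau}$, so that $\sqrt\chi\,A\le3\sqrt m\,\Gamma r$. Since $s_2D_2\le R_2$, Theorem 2 and (22) give

$$
\sum_t\mathbb E\big(\|\hat x^t\|_N^2+\|e^t\|_N^2\big)\le A^2. \tag{23}
$$

*Disagreement.* Let $v=\frac1T\sum_{t<T}\hat x^t$, and let $\bar v$ be the mean of its rows. Since $\lambda^T=\tau N(Tv+\sum_{t<T}e^t)$,

$$
\mathbb E\Big\|Tv+\sum_{t<T}e^t\Big\|_N=\frac1\tau\mathbb E\|\lambda^T\|_{N^\dagger}\le\sqrt{\frac2\tau}\Big(\mathbb E\sqrt{V_2(T)}+\sqrt{V_2(0)}\Big)\le2A .
$$

The $e^t$ are martingale differences, so (23) gives $\mathbb E\|\sum_{t<T}e^t\|_N\le A$. Using $\Pi\preceq\chi N$, we obtain

$$
T\,\mathbb E\|\Pi v\|\le3\sqrt\chi\,A. \tag{24}
$$

*Output.* We have $T(z^T-\bar v)=\sum_{t<T}\eta^t$, where $\eta^t=\frac1{\omega m}\sum_{i\in\mathcal S_{t+1}}(\Pi\hat x^t)_i$. Here $\mathbb E_t\eta^t=0$, and Jensen's inequality gives $\mathbb E_t\|\eta^t\|^2\le\|\Pi\hat x^t\|^2/m$. By (23),

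$$
T\sqrt m\;\mathbb E\|z^T-\bar v\|\le\sqrt\chi\,A. \tag{25}
$$

*Objective.* Lipschitz continuity and $F(v)-F^\star=G(v)-\langle\lambda^\star,\Pi v\rangle$ give

$$
m\big(f(z^T)-f^\star\big)\le G(v)+2L\sqrt m\,\|\Pi v\|+Lm\|z^T-\bar v\| .
$$

By Theorem 2 and convexity, $T\,\mathbb EG(v)\le V_2(0)$. Together with (24) and (25), this yields

$$
mT\big(\mathbb Ef(z^T)-f^\star\big)\le V_2(0)+7L\sqrt{m\chi}\,A\le\Big(\frac92+21\Big)m\Gamma Lr .
$$

This proves (11).

*Choice of $M$.* Let $\delta=1/\chi(P)\in(0,1]$. If $\delta=1$, then $P=J$ and we take $M=P$. Otherwise let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil\delta^{-1/2}\log_2(2m)\rceil$, and put

$$
M=\frac{\mathsf T_k\big(P/(1-\delta)\big)}{\mathsf T_k\big(1/(1-\delta)\big)} .
$$

The denominator is at least $\frac12(1+\sqrt\delta)^k\ge\frac12\,2^{k\sqrt\delta}\ge m$. The numerator has operator norm at most one on $\mathbf 1^\perp$. Thus $M$ is symmetric, $M\mathbf 1=\mathbf 1$, and $M-J$ has operator norm at most $1/m$.

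It follows that $0\le M_{ij}\le2/m$ and that the eigenvalue $1$ is simple. So $M$ is a mixing matrix with $b\le2\omega$ and $\chi(M)\le m/(m-1)\le2$. Now (11) gives (12). ∎

### F. Corollary 3

We adapt the Fejér-type arguments of [15], [19]. Let $V^a(t)$ be the relevant Lyapunov function with reference point $a\in\mathcal X^\star$. It is a nonnegative supermartingale, so it converges almost surely. The residuals are almost surely summable.

Strong convexity, together with (9) for Algorithm 1, shows that $u^t$ is bounded. We also have $\hat x^t-u^t\to0$ and $\Pi u^t\to0$. For Algorithm 1 this follows from (10), and for Algorithm 2 from the definition of $D_2$ and (22). The gap $G$ tends to zero along $x^t$ or $\hat x^t$, respectively. By lower semicontinuity, every cluster point is $\mathbf 1a$ with $G(\mathbf 1a)=0$, that is, with $a\in\mathcal X^\star$.

For $a,a'\in\mathcal X^\star$, the difference $V^a(t)-V^{a'}(t)$ is a fixed positive multiple of

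$$
\Delta_t(a,a')=\sum_i\big[B(a,u_i^t)-B(a',u_i^t)\big]=m\big(\phi(a)-\phi(a')\big)-\Big\langle\sum_i\nabla\phi(u_i^t),a-a'\Big\rangle .
$$

Choose finitely many points of $\mathcal X^\star$ with the same affine hull as $\mathcal X^\star$. Almost surely, their Lyapunov functions all converge. On this event, linearity of the last term shows that $\Delta_t(a,a')$ converges for all $a,a'\in\mathcal X^\star$.

Suppose that $\mathbf 1a$ and $\mathbf 1a'$ are both cluster points. Under the additional condition, a subsequence tending to $\mathbf 1a$ gives $\lim\Delta_t\le-\frac{m\beta}2\|a-a'\|^2$. A subsequence tending to $\mathbf 1a'$ gives $\lim\Delta_t\ge\frac{m\beta}2\|a-a'\|^2$. Hence $a=a'$. ∎

### G. Proposition 1

Rescaling $\mu$ and $\tau$, we may assume $\rho=1$. Take $\mu^\star=0$, and write $s=s_1$ and $h=\Pi x$. Here $Q=\Pi$, $\mu^t\perp\mathbf 1$ and $\hat x=Jx-\mu$. Therefore

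$$
d=-h-\mu\perp\mathbf 1,\qquad\langle\lambda,\hat x\rangle=-\|h+d\|^2 .
$$

The variables $\omega^{-1}1_{\{i\in\mathcal S_{t+1}\}}$ have variance $\kappa$ and pairwise covariance $-\kappa/(m-1)$. Since $\sum_id_i=0$, this gives $\mathbb E_t\|Je\|^2=\kappa\|d\|^2/(m-1)$. Hence

$$
\omega\big(\|d\|_Q^2+\mathbb E_t\|e\|_Q^2\big)=\Big(1-\frac{1-\omega}{m-1}\Big)\|d\|^2 .
$$

Lemma 2 with $c=s+1$ now gives

$$
\mathbb E_tE_c(t+1)-E_c(t)=(s-1)\Big\|h+\frac d2\Big\|^2+\Big(\frac{s-1}4-\frac{(s+1)(1-\omega)}{2(m-1)}\Big)\|d\|^2 .
$$

By the choice of $m$, the right side is positive definite in $(h,d)$. The quantity $E_c$ is itself a quadratic form in $(h,d)$, because $\nu=(\tau\kappa-1)h-d$. So the right side is at least $\gamma|E_c(t)|$ for some constant $\gamma>0$. It follows that

$$
\mathbb EE_c(t)\ge(1+\gamma)^tE_c(0),\qquad E_c(0)=\frac{\|\mu^0\|^2}{2\tau}>0 .
$$

On the other hand,

$$
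\mu^t=\mu^0+\tau\sum_{k\le t}Qx^k=\mu^0+\tau(t+1)Q\bar x^{t+1},\qquad h^t=\frac{\mu^t-\mu^{t-1}}\tau .
$$

If either sequence in the statement were bounded, these identities would give $\mathbb EE_c(t)=O(t^2)$, a contradiction. ∎

### H. Proposition 2

*Case $\rho\ge L/r$.* Fix $T\ge4/\omega$ and put $\ell=L/(\omega T)\le L$. Take $\mathcal X=\mathbb R$ and $f_i(u)=\ell|u-r|$.

The optimality condition for (6) and $\sum_i\lambda_i=0$ show that the node mean of $\hat x^t$ exceeds that of $x^t$ by at most $\ell/\rho$. The expected node mean of $x^t$ is therefore at most $\omega\ell t/\rho$. For either output,

$$
\mathbb Ez^T\le\frac{\omega\ell T}{2\rho}+\frac\ell\rho\le\frac{3r}4 .
$$

Hence $\mathbb Ef(z^T)-f^\star\ge\ell r/4=Lr/(4\omega T)$, and so $K\ge1/(4\omega)$.

*Case $\rho<L/r$.* Take $\mathcal X=[0,\infty)$. Let $f_i(u)=-Lu/2$ on half of the nodes and $f_i(u)=Lu$ on the rest. Then $f(u)=Lu/4$ and $\mathcal X^\star=\{0\}$. By Corollary 3, $\hat x^t\to0$ almost surely.

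At a node of the first kind, $\hat x_i^t\ge y_i^t+(L/2-\lambda_i^t)/\rho$ and $y_i^t\ge0$. Thus $\liminf_t\lambda_i^t\ge L/2$. All iterates are nonnegative, so

$$
\lambda_i^t=\tau\sum_{k\le t}(\Pi x^k)_i\le\tau\sum_{k\le t}x_i^k .
$$

Hence $\sum_kx_i^k\ge L/(2\tau)$ almost surely at half of the nodes. For the node average of $\bar x^T$, Fatou's lemma and $\tau\le2\rho\omega$ give

$$
\liminf_{T\to\infty}T\,\mathbb Ef(z^T)\ge\frac{L^2}{16\tau}\ge\frac{L^2}{32\rho\omega}\ge\frac{Lr}{32\omega}.
$$

The same bound holds for the average (7), because $f$ is linear and

$$
\sum_{t<T}\mathbb E\hat x^t=\sum_{t<T}\mathbb Ex^t+\frac{\mathbb Ex^T}\omega\ge\sum_{t<T}\mathbb Ex^t .
$$

In both cases $K\ge1/(32\omega)$. ∎
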